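# The Price of Never Leaving an Idle Channel: Tight Long-Horizon Regret for Multiuser Cognitive Radio Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive radio (CR) that finds its channel occupied cannot transmit, so it can spend the rest of the slot retuning. This suggests avoiding switching costs by *reactive* scheduling, in which a CR changes channel only after sensing a busy slot. We study this rule in the non-stochastic model of Alipour-Fanid *et al.*, with $K$ channels, $s<K$ CRs, $T$ slots and ON/OFF traffic fixed in advance. Each handoff takes $d\ge0$ slots. For $T\ge15(d+1)K$, we prove that every reactive scheduler has worst-case regret $\Omega\big(((d+1)(K-s))^{1/3}T^{2/3}\big)$. The bound loses no logarithm and holds even when handoffs are free. For one CR and $d=0$, it exceeds the minimax regret of bandits with unit switching costs by a factor of order $\log^{2/3}(T/K)$. We give schedulers that match the bound up to absolute constants, for one CR throughout this range and for every $s$ when $T\ge(d+1)K^{25}$.**

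***Index Terms*—Cognitive radio network, reactive handoff, multi-armed bandit, semi-bandit feedback, minimax regret.**

## I. Introduction

In a centralized cognitive radio network, a cognitive base station (CBS) assigns licensed channels to CRs, which may transmit only while the primary users (PUs) are absent. Alipour-Fanid *et al.* [1] model this task as a non-stochastic semi-bandit problem. They state a regret bound of order $\sqrt T$ when switching is free, and the bound $3.62\,s(K\ln K)^{1/3}T^{2/3}$ when switching takes time away from transmission.

Their slot structure suggests a way around the second bound. A CR that senses a PU sleeps until the slot ends. If it retunes while asleep, and never leaves an idle channel, then switching takes no transmission time. One might expect this to restore the rate $\sqrt T$.

We show that it does not. Gan [3] recently proved that one CR paying a unit cost for every switch can achieve regret $O((T/\log T)^{2/3})$ for fixed $K$. A reactive CR, which pays nothing, must suffer $\Omega(T^{2/3})$. The reason is that the PUs decide when a reactive CR may move, and they can permit movement only while all channels look alike.

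Writing $D=d+1$, we prove the following.

- For $T\ge15D(K-s+1)$, every reactive scheduler has worst-case regret at least $\frac1{192}(D(K-s+1))^{1/3}T^{2/3}$.
- For one CR and $T\ge15DK$, a block scheduler matches this bound up to an absolute constant.
- For every $s<K$ and $T\ge DK^{25}$, a second scheduler matches it up to an absolute constant. At these horizons, reactive scheduling can remove the factors $s$ and $(\ln K)^{1/3}$ from the bound of [1] and replace $K$ by $K-s$. It can do no better.
- For one CR, $d=0$ and $T\ge15K$, we determine the minimax regret when handoffs remain allowed for $h$ slots after each busy slot.

Section II reviews earlier work and Section III defines the model. Section IV presents the results, which Section V compares with known bounds. Sections VI and VII close the paper, and the Appendix contains the proofs.

## II. Related Work and Background

### A. Spectrum Handoff

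Handoffs triggered by a returning PU are standard in cognitive radio and have been analyzed under stochastic traffic [4], [5]. The myopic policy for identical, positively correlated Markov channels also stays on a channel until it becomes busy [6].

With full information, the shrinking dartboard algorithm [7] leaves an action only after a loss and has regret $O(\sqrt{T\ln K})$. Our lower bound therefore depends on each CR sensing only its own channel. We know of no published determination of the minimax regret in that case.

### B. Multi-Armed Bandit

*1) Switching Costs:* Playing in blocks gives regret of order $T^{2/3}$ [10]. The lower bounds of [11] and [2] hide a small advantage behind noise common to all arms, and the bound of [2] is $\Omega(K^{1/3}T^{2/3}/\log T)$. Gan [3, Theorem 1] showed that, for oblivious losses in $[0,1]$ and unit switching costs, the minimax regret is

$$\Theta\left(\min\left\{T,\ \frac{K^{1/3}T^{2/3}}{\log^{2/3}(2+T/K)}\right\}\right).\tag{1}$$

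We also use common noise, together with the change-of-measure argument of [8]. Our noise is in the arrival times of bursts and has a single time scale.

*2) Several Arms:* Dong and Tan [12] give an upper bound $\tilde O(K^{1/3}(sT)^{2/3}+sK)$ for semi-bandits with unit switching costs. We discuss their lower bound in Section V. Shi *et al.* [13] show that holding two arms helps when the benchmark is a single arm.

*3) Tools:* We use square-root regularization [9], a logarithmic barrier [16], and the device of adding a small barrier to stabilize the updates [17]. Our second scheduler reacts to observed losses and uses the resulting gain to pay for the variance of its estimates. That principle appears in the steering method of [14] and the detours of [3], and it is related to [15]. The additional difficulty here is that any subset of the CRs may be unable to move for an arbitrarily long time.

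## III. System Model and Problem Formulation

### A. System Model

There are $K$ channels and $s$ CRs, with $1\le s<K$. A *slate* is a set of $s$ channels.

- *PU activity:* We write $\ell_j(t)=1$ if channel $j$ is busy in slot $t$, and $\ell_j(t)=0$ if it is idle. The sequence $\ell$ is arbitrary, unknown and fixed in advance.
- *Assignment:* In each slot the CRs are assigned distinct channels. They start tuned to channels chosen by the CBS.
- *Sensing:* A CR tuned to $j$ senses $\ell_j(t)$, reports it to the CBS, and earns throughput $1-\ell_j(t)$.
- *Latency:* A CR that hands off after slot $t$ is assigned its new channel from slot $t+1$. It senses and earns nothing for $d$ slots, and is tuned from slot $t+D$, where $D=d+1$. The case $d=0$ represents retuning during sleep.
- *Reactive rule:* A CR may hand off after slot $t$ only if it sensed a busy channel in slot $t$.

### B. Problem Formulation

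A scheduler $\nu$ may be randomized and knows $K,s,d,T$. Its regret is

$$R_\nu(\ell)=\max_{|S|=s}\sum_{t=1}^T\sum_{j\in S}(1-\ell_j(t))-\mathbb E[\text{total throughput of }\nu].$$

We study $R^*=\inf_\nu\sup_\ell R_\nu(\ell)$, where $\nu$ ranges over reactive schedulers. Throughout, $m=K-s$, and all implied constants are absolute.

## IV. Online Multiuser Scheduling With Reactive Handoff

### A. The Lower Bound

Consider traffic made of frames. Each frame starts idle and ends with a burst that covers all channels. The burst arrives at a random time, and on one good channel it sometimes arrives $D$ slots late.

A reactive CR cannot move until the burst reaches its channel. By the time it has retuned, every channel is busy. It therefore learns only one arrival time per frame, however often it hands off, and the randomness of that time conceals the delay.

**Theorem 1.** If $T\ge15D(m+1)$, then

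$$R^*\ge\frac1{192}\,\big(D(m+1)\big)^{1/3}\,T^{2/3}.$$

### B. Matching Schedulers

Both schedulers divide time into consecutive blocks, truncating the last one. Let $\mathcal P=\{p\in[0,1]^K:\sum_ip_i=s\}$. Block $n$ returns a loss estimate $z^n\in\mathbb R^K$. Before that block, the CBS computes

$$p^n=\arg\min_{x\in\mathcal P}F_n(x),\qquad F_n(x)=\Psi(x)+\sum_{n'<n}\langle z^{n'},x\rangle,\tag{2}$$

for a convex regularizer $\Psi$. We omit $n$ when discussing one block. Every $p\in\mathcal P$ is the vector of inclusion probabilities of some random slate.

*1) A Single CR:* Here it suffices to use blocks of the following kind, which we define for every $s$.

> **Algorithm 1: Hold block of $\tau$ slots**
>
> 1. Draw a slate $V$ with $\Pr(i\in V)=p_i$.
> 2. Whenever a CR outside $V$ senses a busy slot, hand it off to an unassigned channel of $V$.
> 3. For $i\in V$, let $z_i$ be the number of busy slots sensed on $i$ in the block, divided by $p_i$. For $i\notin V$, let $z_i=0$.

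**Theorem 2.** Let $T\ge DK$. Use hold blocks with $\tau=\lceil(sD^2T/K)^{1/3}\rceil$, $\eta=(\tau T)^{-1/2}$ and $\Psi(x)=-\frac2\eta\sum_i\sqrt{x_i}$. For every $\ell$, the regret is at most $8s^{2/3}(DK)^{1/3}T^{2/3}$.

**Corollary 1.** If $s=1$ and $T\ge15DK$, then $R^*=\Theta((DK)^{1/3}T^{2/3})$.

For $d=0$, this exceeds (1) by a factor of order $\log^{2/3}(T/K)$. Rescaling the losses shows that a fixed switching cost $c>1$ multiplies (1) by at most $c$. For one CR and sufficiently large $T/K$, the reactive rule is thus more expensive than any fixed switching cost.

*2) Multiple CRs:* To remove the factor $s^{2/3}$, we use hold blocks only when $s-1$ channels have probability close to one. Few handoffs are then needed per block.

Otherwise we use blocks that are $s$ times longer. In such a block, two CRs can compare channels over the same slots, which cancels fluctuations common to both. A large remaining difference makes the estimate noisy, but it also lets a CR gain throughput by leaving the worse channel.

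Write $w(y)=y(1-y)$, $w_i=w(p_i)$ and $G(x)=\sum_i\sqrt{w(x_i)}$. Set

$$\tau=\lceil(D^2T/m)^{1/3}\rceil,\quad \tau'=s\tau,\quad \eta=(\tau T)^{-1/2},$$

$$\theta=\frac1{2K^2},\quad\theta'=\frac1{6sK^2},\quad\gamma=\frac{\theta\theta'}{45s\tau'},$$

$$\Psi(x)=-\frac1\eta\min\{G(x),3\sqrt m\}-\frac1\gamma\sum_i\ln w(x_i).\tag{3}$$

A *long block* lasts $\tau'$ slots and uses an ordered list of channels. A CR is *released* in the first slot of the block in which it senses a busy channel. It then takes the first listed channel that is not assigned to another CR, possibly its own, and stays there. Simultaneous releases are processed in a fixed order.

Let $r_1\le r_2$ be the release slots of the first two CRs released, with value $\infty$ for a release that does not occur. Define the following windows, both intersected with the block:

$$W_1=[r_1+D,\ r_2+D),\qquad W_2=[r_2+D,\ \infty).$$

Let $X_i$ and $Y_i$ count the busy slots of channel $i$ in $W_1$ and $W_2$, respectively. No CR moves before its release, so these quantities do not depend on the list or on any other randomness drawn in the block.

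> **Algorithm 2: Reactive scheduling of $s$ CRs**
>
> Before each block, compute $p$ from (2) and (3), and relabel the channels so that $p_1\ge\dots\ge p_K$.
>
> If $s=1$ or $p_{s-1}>1-m/K^2$, run a hold block. Otherwise run a long block of one of three types.
>
> - **Measure**, with probability $\theta$. Draw $I$ with $\Pr(I=i)=p_i/s$. List the slate $\{1,\dots,s-1\}\cup\{\max(I,s)\}$, with $I$ first and channel $s-1$ among the first two. Return $z=\frac{sZ_I}{\theta p_I}e_I$, where $Z_i=X_i+Y_i-Y_{s-1}$ and $e_i$ is the $i$th unit vector.
> - **Trade $(i,j)$**, with probability $\theta'w_i$ for each channel $i$ and each $j\in\{s-1,s,s+1\}\setminus\{i\}$. List the set $Q_{ij}$ of the $s-1$ smallest indices other than $i,j$. A released CR that finds all of $Q_{ij}$ assigned to others becomes the *trader*. Let $r'$ be its release slot, and let $W'=W_2\cap[r'+D,\infty)$. The trader takes $i$ or $j$ with equal probability and draws $H$ uniformly from $\{1,\dots,\tau'\}$. After sensing its $H$th busy slot in $W'$, it moves to the other channel of the pair and stays there. Return $z=0$.
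> - **Fill**, with the remaining probability. List a random slate, distributed so that $\mathbb Ev=p$. Here $v$ is the indicator vector of the block's list, plus $(e_i+e_j)/2$ in a trade block, and the expectation covers all three types. Return $z=0$.

The Appendix shows that the fill distribution exists and that $Z_I$ is observed.

**Theorem 3.** If $T\ge DK$, then for every $\ell$ the regret of Algorithm 2 is at most

$$47(Dm)^{1/3}T^{2/3}+1100\,K^8(D^2T)^{1/3}\ln(2KT/D).$$

Its expected number of handoffs is at most $9m^{1/3}(T/D)^{2/3}+4s$.

**Corollary 2.** For all $1\le s<K$, $d\ge0$ and $T\ge(d+1)K^{25}$,

$$R^*=\Theta\Big(\big((d+1)(K-s)\big)^{1/3}\,T^{2/3}\Big).$$

### C. Delayed Handoffs

For one CR, the lower bound does not require handoffs to be immediate.

**Theorem 4.** Let $s=1$, $d=0$, $T\ge15K$ and $h\ge1$. Allow a free handoff after slot $t$ whenever the CR sensed a busy channel in one of the slots $t-h+1,\dots,t$. The minimax regret is

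$$\Theta\big(\sqrt{KT}+\min\{T/h,\ K^{1/3}T^{2/3}\}\big).$$

The order of the regret is unchanged until $h$ reaches $(T/K)^{1/3}$. It falls to $\sqrt{KT}$ when $h$ reaches $(T/K)^{1/2}$.

## V. Performance Comparison

Our comparison is analytical, and we report no experiments.

| Setting | Regret | Source |
|---|---|---|
| $s$ CRs, cost at most 1 per switch | $O(s(K\ln K)^{1/3}T^{2/3})$ | [1] |
| One CR, unit cost, $T\ge15K$ | $\Theta(K^{1/3}T^{2/3}/\log^{2/3}(T/K))$ | [3] |
| One reactive CR, $d=0$, $T\ge15K$ | $\Theta(K^{1/3}T^{2/3})$ | Corollary 1 |
| $s$ reactive CRs, $T\ge DK^{25}$ | $\Theta((D(K-s))^{1/3}T^{2/3})$ | Corollary 2 |

Theorem 3 also bounds the number of handoffs. For $d=0$, its regret bound therefore holds, with other constants, when each handoff is charged as in [1]. It extends to losses in $[0,1]$ by replacing each observed loss with an independent Bernoulli variable of the same mean.

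This consequence conflicts with [12, Theorem 2], which states a lower bound $\Omega((sK)^{1/3}T^{2/3}/\log T)$ for unit switching costs and $K\ge3s$. For $K=3s$ and $T=K^{25}$, that expression has order $K^{17+1/3}/\log K$, while our upper bound is $O(K^{17})$. The stated dependence on $s$ therefore cannot hold. The construction in [12] puts independent noise on different arms, which creates the kind of difference that trade blocks exploit. Our proofs use no result of [12].

## VI. Discussion on Future Work

- The threshold $DK^{25}$ is far beyond practical horizons, and we have not optimized it. The minimax regret remains open for shorter horizons when $s$ is large.
- We assume, as [1] does, that all CRs see the same PU activity. Location-dependent activity needs a different analysis, since a CR on an idle channel can block another CR indefinitely.
- Theorem 4 concerns one CR. With several CRs and $h>1$, the CRs can take turns on a busy channel to remain mobile, so our construction does not apply directly.

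## VII. Conclusion

Retuning only after busy slots can eliminate the throughput spent on switching, but it lets the PUs control when channels can be compared. We showed that the resulting minimax regret has order $((d+1)(K-s))^{1/3}T^{2/3}$ at long horizons. For one CR with free handoffs, this is asymptotically larger than the regret of a scheduler that pays a fixed price to switch at any time.

## Appendix

### Proof of Theorem 1

Put $M=m+1$, $x=T/(DM)\ge15$, $k=\lceil(6x)^{1/3}\rceil$ and $N=\lfloor T/(4kD)\rfloor$. Then $k\le3x^{1/3}$, so $T/(4kD)\ge Mx^{2/3}/12\ge1$. Together with $k^3\ge6x$, this gives

$$N\ge\frac{T}{8kD},\qquad k^2\ge\frac{24N}{M}.\tag{4}$$

*The traffic.* Channels $1,\dots,s-1$ are always idle. Call the other $M$ channels *contested*, and choose one of them, $\chi$, uniformly at random.

All contested channels are busy during a prefix of $\lfloor T/2\rfloor$ slots. The prefix is followed by $N$ frames of $2kD$ slots each. In any remaining slots, all contested channels are again busy.

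For each frame, independently draw a fair bit $\xi$ and an integer $U$ with law

$$\alpha(y)=\frac{\min(y,2k-y)^2}{A}\quad(0\le y\le2k),\qquad A=\frac{k(2k^2+1)}3.$$

Number the slots of the frame from 1. A contested channel is idle before its *onset* and busy from then to the end of the frame. The onset is $D(U+\xi)$ on $\chi$ and $DU$ on the other contested channels.

Let $S_\chi$ consist of $\chi$ and the always-idle channels. This slate is optimal in every slot, so the regret against it is nonnegative in every slot. We bound its average over the traffic. By conditioning on the scheduler's random seed, we may assume that the scheduler is deterministic.

*The prefix.* A CR tuned to an always-idle channel can never leave it. Suppose some always-idle channel has no tuned CR in the last slot of the prefix. Then it had none throughout the prefix, and the regret is at least $\lfloor T/2\rfloor$, which exceeds the claimed bound.

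We may therefore assume that $s-1$ CRs stay on those channels forever. One CR remains for the contested channels.

*One frame.* Let $J$ be the channel assigned to this CR in the first slot of a frame, and let $O$ be its onset. The choice of $J$ precedes all observations in the frame.

The CR cannot hand off before it senses a busy slot, which happens no earlier than slot $O$. It can be tuned to another channel only from slot $O+D\ge D(U+1)$, when all contested channels are busy. Thus, whenever it is tuned, it senses idle before slot $O$ and busy from slot $O$ on.

All its observations in the frame are consequently determined by the earlier history and $O$. It earns at most $O-1$, so its regret in the frame is at least $D\xi\,\mathbf 1\{J\ne\chi\}$. If $N_j$ counts the frames with $J=j$, the expected regret given $\chi=j$ is at least

$$\frac D2\,(N-\mathbb E_jN_j).\tag{5}$$

*Information.* Let $\mathbb P_j$ be the law of the observed onsets given $\chi=j$. Let $\mathbb P_0$ be their law when no onset is delayed. Given the earlier history, $O/D$ has law $\alpha$, except under $\mathbb P_j$ with $J=j$. In that case its law is $\beta(y)=(\alpha(y)+\alpha(y-1))/2$.

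Bounding relative entropy by the chi-square divergence gives

$$\mathrm{KL}(\alpha\|\beta)\le\sum_{y=1}^{2k}\frac{(\alpha(y)-\alpha(y-1))^2}{2(\alpha(y)+\alpha(y-1))}\le\sum_{y=1}^{2k}\Big(\sqrt{\alpha(y)}-\sqrt{\alpha(y-1)}\Big)^2=\frac{2k}A\le\frac3{k^2}.$$

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le3\,\mathbb E_0N_j/k^2$. Pinsker's inequality then yields

$$\mathbb E_jN_j\le\mathbb E_0N_j+N\sqrt{\frac{3\,\mathbb E_0N_j}{2k^2}}.$$

Average over $j$, using $\sum_jN_j=N$, concavity and (4):

$$\frac1M\sum_j\mathbb E_jN_j\le\frac NM+N\sqrt{\frac{3N}{2Mk^2}}\le\frac{3N}4.$$

By (4) and (5), the average regret is at least

$$\frac{DN}8\ge\frac T{64k}\ge\frac{(DM)^{1/3}T^{2/3}}{192}.$$

Averaging over the seed, some fixed traffic sequence gives at least this expected regret. ∎

### Preliminaries for the Upper Bounds

Define the *cost* of a block as the number of busy slots sensed in it, plus $d$ for each handoff that it triggers. Let $S^*$ be a best slate. The regret is at most the expected total cost minus the total number of busy slots on the channels of $S^*$.

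For the update (2), put

$$\sigma_n=\max_{x\in\mathcal P}\big\{\langle z^n,p^n-x\rangle-F_n(x)+F_n(p^n)\big\}.$$

The maximum is attained at $p^{n+1}$, so $\sigma_n=\langle z^n,p^n\rangle+F_n(p^n)-F_{n+1}(p^{n+1})$. Telescoping gives, for every $u\in\mathcal P$,

$$\sum_n\langle z^n,p^n-u\rangle\le\Psi(u)-\min_{\mathcal P}\Psi+\sum_n\sigma_n.\tag{6}$$

Within a block, expectations are conditional on the history before it. Let $L_i$ count all busy slots of channel $i$ in the block. Since $\ell$ is fixed, that history determines $L$.

In a hold block, $\langle z,p\rangle$ is the number of busy slots sensed on $V$. Every other sensed busy slot triggers a handoff. Also $0\le z_i\le L_i\mathbf 1\{i\in V\}/p_i$. Hence $\mathbb Ez_i\le L_i$, $\mathbb Ez_i^2\le\tau^2/p_i$, and

$$\mathbb E[\text{cost}]-\langle u,L\rangle\le\mathbb E\langle z,p-u\rangle+D\,\mathbb E[\text{handoffs}].\tag{7}$$

### Proof of Theorem 2

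The minimizer in (2) has positive coordinates, because the square root has infinite slope at zero. First-order optimality gives

$$F_n(x)-F_n(p)\ge\frac1\eta\sum_i\frac{(\sqrt{x_i}-\sqrt{p_i})^2}{\sqrt{p_i}}.$$

We have $z_i\ge0$ and $p_i-x_i\le2\sqrt{p_i}(\sqrt{p_i}-\sqrt{x_i})$. Maximizing coordinatewise gives $\sigma\le\eta\sum_ip_i^{3/2}z_i^2$, so $\mathbb E\sigma\le\eta\tau^2\sqrt{sK}$.

The range of $\Psi$ is at most $2\sqrt{sK}/\eta$. There are at most $2T/\tau$ blocks, each with at most $s$ handoffs. Taking $u=\mathbf 1_{S^*}$ in (6) and (7) bounds the regret by

$$4\sqrt{sK\tau T}+2sDT/\tau.$$

The result follows because $\tau$ lies between $(sD^2T/K)^{1/3}$ and twice that value. ∎

### Proof of Theorem 3

We first prove three lemmas.

**Lemma 1 (stability).** Use the regularizer (3), and suppose that $\sum_iw_i^2z_i^2\le(20\gamma)^{-2}$. Then the next point $p^+$ satisfies $|p_i^+-p_i|\le w_i/2$ for all $i$, and

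$$\sigma\le\frac{9\gamma}4\sum_iw_i^2z_i^2.$$

If also $G(p)<3\sqrt m$, then $\sigma\le\frac{15\eta}4\sum_iw_i^{3/2}z_i^2$.

*Proof.* Let $\|y\|^2=\sum_iy_i^2/w_i^2$. On the ball $\|x-p\|\le1/2$ we have $w(x_i)\le3w_i/2$. Moreover,

$$(-\ln w)''\ge\frac1{2w^2},\qquad(-\sqrt w)''=\frac1{4w^{3/2}}.$$

The first term of (3) is convex and $p$ minimizes $F_n$. So, on this ball within $\mathcal P$,

$$F_n(x)-F_n(p)\ge\frac{\|x-p\|^2}{9\gamma}.\tag{8}$$

Where $\|x-p\|=1/2$, Cauchy–Schwarz gives $F_{n+1}(x)-F_{n+1}(p)\ge\frac1{36\gamma}-\frac1{40\gamma}>0$. By convexity, $p^+$ lies in the ball. Using (8) at $p^+$ and maximizing coordinatewise proves the first bound on $\sigma$.

Now suppose $G(p)<3\sqrt m$. Replacing the minimum in (3) by $G$ produces a convex function that is at most $F_n$ and equals $F_n$ near $p$. This function is also minimized at $p$. Hence, on the ball,

$$F_n(x)-F_n(p)\ge\frac1{15\eta}\sum_i\frac{(x_i-p_i)^2}{w_i^{3/2}},$$

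which gives the second bound. ∎

**Lemma 2 (implementability).** In a long block, the fill distribution exists. In a measure block, the CBS observes $Z_I$.

*Proof.* Let $\rho$ be the probability that the block is not a fill block. Since $\sum_iw_i\le s$, we have $\rho\le\theta+3s\theta'=1/K^2$. Put $a=\mathbb E[v\,\mathbf 1\{\text{not fill}\}]$, so that $\sum_ba_b=s\rho$.

The fill slate needs inclusion probabilities $(p-a)/(1-\rho)$. It suffices to check that $a_b\le p_b$ and $\rho-a_b\le1-p_b$ for every channel $b$.

The condition for a long block gives $1-p_b\ge m/K^2$ for $b\ge s-1$. It follows that

$$p_{s+1}\ge\frac1m\sum_{b>s}p_b=\frac1m\sum_{b\le s}(1-p_b)\ge\frac2{K^2}.$$

The two requirements now follow by cases.

- For $b\le s+1$, we have $a_b\le\rho\le p_b$.
- A channel $b\ge s+2$ has $v_b>0$ only if it is drawn as $I$ or $i$. So $a_b\le\theta p_b/s+3\theta'w_b\le p_b$.
- For $b\ge s-1$, we have $\rho-a_b\le\rho\le1-p_b$.
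- A channel $b\le s-2$ has $v_b<1$ only in a trade with $i=b$. So $\rho-a_b\le3\theta'w_b\le1-p_b$.

For the second claim, consider the longest initial segment of the list whose channels are all assigned. A CR in this segment keeps its channel when released, so the segment never shrinks. Every released CR ends up in the segment.

After one release the segment therefore contains $I$, and after two it also contains $s-1$. The CRs on these channels are tuned by slots $r_1+D$ and $r_2+D$, respectively. Thus $X_I$, $Y_I$ and $Y_{s-1}$ are observed. ∎

**Lemma 3 (long blocks).** For every long block and every $u\in\mathcal P$,

$$\mathbb E[\text{cost}]-\langle u,L\rangle\le\mathbb E\langle z,p-u\rangle-\mathbb E\sigma+3sD.$$

*Proof. Step 1: the gain from one trade.* Fix a trade $(i,j)$. This determines $r'$, which we set to $\infty$ if no trader appears.

For $t\in W'$, let $\Gamma_t$ be the number of busy slots of $i$ minus that of $j$, both counted in $W'$ before $t$. Let $\Gamma$ be the same difference over all of $W'$. Since $H$ is uniform and $|W'|\le\tau'$, the trader is assigned to $i$ in slot $t$ with probability $\frac12-\frac{\Gamma_t}{2\tau'}$. Also,

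$$\sum_{t\in W'}\Gamma_t(\ell_i(t)-\ell_j(t))=\frac12\Big(\Gamma^2-\sum_{t\in W'}(\ell_i(t)-\ell_j(t))^2\Big)\ge\frac{\Gamma^2-\tau'}2.$$

From slot $r'+D$ until $W'$ begins, the trader is on each of the two channels with probability $1/2$.

Let $C$ be the total number of busy slots of $i$ and $j$ in $W_1\cup W_2$ before slot $r'+D$. From slot $r'+D$ on, the expected number of busy slots that the trader senses is at most

$$\frac{X_i+Y_i+X_j+Y_j}2-g_{ij}+\frac14,\qquad g_{ij}=\frac C2+\frac{\Gamma^2}{4\tau'}.\tag{9}$$

*Step 2: the gains control $Z_i$.* We have $|Y_i-Y_j|\le|\Gamma|+C$ and $C\le2\tau'$. Therefore

$$(Y_i-Y_j)^2\le2\Gamma^2+4\tau'C=8\tau'g_{ij}.\tag{10}$$

Next we bound $X_i$. There are $s-1$ CRs whose release slots are at least $r_2$. They start on distinct channels, so one of them starts on a channel $b\ge s-1$.

For each $i$, some admissible $j$ has $b\notin Q_{ij}$. If $b\in\{s-1,s,s+1\}\setminus\{i\}$, take $j=b$. Otherwise $b=i$ or $b>s+1$, and any $j$ works.

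For this $j$, no trader can appear before the CR on $b$ is released. Hence $r'\ge r_2$, which gives $C\ge X_i$ and $X_i^2\le2\tau'g_{ij}$.

Apply (10) with $j=s-1$, noting that $Y_i-Y_{s-1}=0$ if $i=s-1$. We obtain

$$Z_i^2\le2X_i^2+2(Y_i-Y_{s-1})^2\le20\tau'\sum_jg_{ij}.\tag{11}$$

*Step 3: the gains pay for $\sigma$.* In a measure block, $w_I|z_I|\le s\tau'/\theta\le1/(20\gamma)$. In the other types, $z=0$. So Lemma 1 applies, and (11) gives

$$\mathbb E\sigma\le\frac{9\gamma s}{4\theta}\sum_iw_iZ_i^2=\frac{\theta'}{20\tau'}\sum_iw_iZ_i^2\le\sum_{i,j}\theta'w_i\,g_{ij}.\tag{12}$$

*Step 4: the cost.* Within $W_1\cup W_2$, a listed channel $b$ contributes at most $X_b+Y_b$ sensed busy slots. The trader's contribution from slot $r'+D$ on is bounded by (9). The remaining cost consists of:

- at most $sD$ sensed busy slots before slot $r_1+D$;
- at most $s$ release slots;
- at most $d$ busy slots sensed by the trader strictly between $r'$ and $r'+D$;
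- at most $d(s+1)$ retuning slots.

These terms and the $1/4$ in (9) total at most $3sD$, since $s\ge2$. Using $\mathbb Ev=p$ and (12),

$$\mathbb E[\text{cost}]\le\langle p,X+Y\rangle-\mathbb E\sigma+3sD.$$

Finally, $L\ge X+Y$ coordinatewise, and $\mathbb Ez=X+Y-Y_{s-1}\mathbf 1$. The last term is orthogonal to $p-u$, which proves the lemma. ∎

*Hold blocks.* In a hold block of Algorithm 2,

$$\sum_{i<s}(1-p_i)\le\frac{sm}{K^2}\le\frac14,\qquad\text{so}\qquad\sum_{i\ge s}p_i\le\frac54.$$

It follows that $\sum_iw_i\le3/2$ and

$$G(p)\le(s-1)\frac{\sqrt m}K+\sqrt{\tfrac54(m+1)}<3\sqrt m.$$

Also $\sum_iw_i^2z_i^2\le s\tau^2\le(20\gamma)^{-2}$. Lemma 1 and $\mathbb Ez_i^2\le\tau^2/p_i$ give

$$\mathbb E\sigma\le\tfrac{15}4\eta\tau^2G(p)\le\tfrac{45}4\eta\tau^2\sqrt m.\tag{13}$$

*Counting handoffs.* Within a run of consecutive hold blocks, track the number of CRs assigned outside the current slate $V$. It starts at no more than $s$, and each handoff lowers it by one. Replacing $V$ by the next slate $V^+$ raises it by at most $|V^+\setminus V|$. By Lemma 1, the expected rise after a hold block is at most

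$$\mathbb E\sum_{i\notin V}p_i^+\le\sum_iw_i+\frac12\sum_iw_i\le3.$$

There are at most $2T/\tau$ hold blocks and at most $B=T/(s\tau)+1$ long blocks. The hold blocks therefore make at most $6T/\tau+s(B+1)$ handoffs in expectation. The long blocks make at most $(s+1)B$. The total is at most $9T/\tau+4s$, which gives the claimed handoff bound.

*Summing the regret.* Let $\varepsilon=D/T\le1/2$, $\Lambda=\ln(2KT/D)$ and

$$u=(1-\varepsilon)\mathbf 1_{S^*}+\varepsilon\frac sK\mathbf 1.$$

The total loss of $u$ exceeds that of $S^*$ by at most $sD$. Since $w(u_i)\ge\varepsilon/(2K)$,

$$\Psi(u)-\min_{\mathcal P}\Psi\le\frac{3\sqrt m}\eta+\frac{K\Lambda}\gamma.$$

Sum (7) and Lemma 3 over the blocks, and apply (6). The terms $\sigma_n$ of the long blocks cancel. By (13) and the handoff count, the regret is at most

$$\frac{3\sqrt m}\eta+\frac{45}2\eta\tau T\sqrt m+\frac{10DT}\tau+\frac{K\Lambda}\gamma+6sD.$$

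Here $\tau$ lies between $(D^2T/m)^{1/3}$ and twice that value, so the first three terms total at most $47(Dm)^{1/3}T^{2/3}$. Since $1/\gamma=540s^3K^4\tau$, the last two total at most $1100K^8(D^2T)^{1/3}\Lambda$. ∎

### Proof of the Corollaries

Corollary 1 combines Theorems 1 and 2.

For Corollary 2, put $x=T/D\ge K^{25}$, which implies the hypothesis of Theorem 1. The ratio of the second term in Theorem 3 to the first is

$$O\big(K^8x^{-1/3}\ln(2Kx)\big)=O(x^{-1/75}\ln x)=O(1).\qquad∎$$

### Proof of Theorem 4

*Upper bound.* Theorem 2 still applies. For the other bound, call a slot *free* if the CR may choose its channel for that slot. Whether a slot is free is determined by the earlier history.

On free slots, draw the channel from $p$ and use the estimate and regularizer of Theorem 2 with $\tau=1$. The same calculation bounds the expected regret on these slots by $3\sqrt{KT}$. Every busy slot that the CR senses is followed by $h$ free slots, unless the horizon ends. So the other slots cost at most $T/h+1$ in total.

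*Lower bound.* Binary losses force regret $\Omega(\sqrt{KT})$ for $T\ge K$, even with unrestricted switching [8].

For the remaining term, use the construction of Theorem 1 without the prefix. Replace $k$ by $k'=\max(k,h)$, take $N=\lfloor T/(4k')\rfloor$, and precede each frame by $k'$ slots in which all channels are idle. This uses $3k'N\le T$ slots.

The added slots reveal nothing. After them, the CR cannot move until it senses the next onset. Since $k'^2\ge24N/K$, the earlier argument gives regret at least

$$\frac N8\ge\frac T{32k'}-\frac18.$$

Now $k'\le\max\{3(T/K)^{1/3},h\}$, and the additive constant is absorbed by the bound $\Omega(\sqrt{KT})$. ∎
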